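# Locally adaptive hazard smoothing at typical points: how the kernel sets the price

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel estimation of a hazard function from randomly censored data is studied on a compact interval, given an upper bound for the hazard and a positive lower bound for the probability of being at risk. No smoothness is assumed. Known pointwise oracle inequalities compare a data-based local bandwidth with the best trade-off between squared bias (maximized over smaller bandwidths) and variance, after inflating the variance by $\log n$. We determine the inflation needed at most points, and find that it is governed by the spectrum of the local bandwidth process. Suppose that the Mellin transform of the kernel decays like $\exp(-c|\omega|^\alpha)$, $0<\alpha\le1$, in the two-sided sense of conditions (K1)–(K3) below. Then the set of points at which inflation by $\lambda$ is insufficient has minimax measure of exact order $\min\{1,\lambda^{-1-1/\alpha}\log n\}$, for $1\le\lambda\le c\log n$. The critical factor is therefore $(\log n)^{\alpha/(1+\alpha)}$. It equals $\sqrt{\log n}$ for the Gaussian kernel, while any positive power of $\log n$ suffices for the Epanechnikov kernel. The upper bound is attained by an explicit bandwidth rule which retains the logarithmic guarantee at every point. The lower bound holds for all estimators.

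## 1. Introduction

How closely can a local bandwidth chosen from the data imitate the best local bandwidth? Müller and Wang (1990) gave an optimistic answer for kernel smoothing of the Nelson (1972) estimator. Following Krieger and Pickands (1981) and Abramson (1982), they treated the estimate at a point as a process indexed by the bandwidth and proved its weak convergence. They concluded that pilot methods lose nothing asymptotically. Their result concerns a fixed hazard function with $k$ continuous derivatives, $k$ being the order of the kernel, and a point where the $k$-th derivative does not vanish.

Lepski (1990) gave a pessimistic answer: when the smoothness is unknown, a logarithmic loss at a prescribed point is unavoidable. See also Brown and Low (1996), and Brown, Low and Zhao (1997) on the limitations of asymptotics for a fixed function. Lepski, Mammen and Spokoiny (1997) introduced a benchmark which requires no smoothness, based on the maximal bias of the kernel estimator over all smaller bandwidths, and attained it up to a logarithmic factor. Goldenshluger and Nemirovski (1997) obtained a related result for local polynomials. Pointwise oracle inequalities of this type for intensities and hazard functions are due to Bouaziz, Comte and Guilloux (2013) and Breuil and Kaakaï (2025).

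The logarithmic lower bound perturbs the curve at the one point under consideration. A hazard function, however, is estimated along a whole interval, and one would like to know on how much of this interval the loss can occur. Block thresholding removes the logarithm from minimax rates when the error is integrated (Hall, Kerkyacharian and Picard, 1998; Cai, 1999) or averaged over sufficiently large shrinking neighborhoods (Cai and Low, 2005). These are the closest results known to us. They bound the maximal risk over a smoothness class, and do not compare the risk at each point with that of the best bandwidth at the same point.

We make this comparison and obtain matching upper and lower bounds (Theorems 1 and 2). The kernel, which usually affects only constants once its order is fixed, here determines the rate. Under conditions (K1)–(K3), the spectral density of the limiting bandwidth process decays like $\exp(-c|\omega|^\alpha)$. The factor $\log n$ on the variance can then be replaced by $\lambda(n)$, outside sets of uniformly vanishing measure, if and only if
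$$\lambda(n)/(\log n)^{\alpha/(1+\alpha)}\to\infty .$$
All exponents in $(0,1/2]$ occur, and the Gaussian kernel gives $1/2$.

The bandwidth rule uses nothing but the bandwidth process at the point of estimation. The fine oscillations of this process carry information about the hazard function at neighboring points. We recover it by Mellin inversion and use it to confirm evidence of bias that would be too weak on its own. Pooling evidence from neighbors is the idea behind block thresholding. The difficulty here is that a smooth bandwidth process hides most of the neighborhood, so that roughness nearby need not imply bias at the point itself.

Section 2 contains the notation, the conditions on the kernel and a scale mixture representation. The bandwidth rule and the main results are given in Sect. 3 and discussed in Sect. 4. Most proofs are collected in Sect. 5.

## 2. Preliminary results and scale mixture representation

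Let $T_1,\dots,T_n$ be i.i.d. lifetimes with hazard function $h$ and cumulative hazard $H$. Let $C_1,\dots,C_n$ be i.i.d. censoring times with distribution function $G$, independent of the lifetimes. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$.

The interval of estimation is scaled to be $[0,1]$. Fix $h_{\max},g_0>0$, assume $1-G(1)\ge g_0$, and let $\mathcal H$ be the class of all Borel hazard functions with $h\le h_{\max}$ on $[0,1]$. We write $\ell=\log n$ and $f_b(u)=f(u/b)/b$, and $|A|$ is the Lebesgue measure of $A$. In convolutions, $h$ is set equal to zero outside $[0,1]$. Constants $c,C>0$ may change from line to line. These constants, and the meaning of "large $n$", depend only on $h_{\max}$, $g_0$, the kernel, and the parameters $\alpha,\theta,B,\varepsilon$ introduced below.

With $Y(t)=\sum_i1\{X_i\ge t\}$, the Nelson estimator and the kernel estimator are
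$$H_n(t)=\sum_{X_i\le t}\delta_i/Y(X_i),\qquad \hat h(x,b)=\int_0^1K_b(x-u)\,dH_n(u).$$
For $x\in[0,1]$, define the bias and its running maximum by
$$\beta(x,b)=K_b*h(x)-h(x),\qquad \bar\beta(x,b)=\sup_{0<b'\le b}|\beta(x,b')|.$$
Our benchmark is
$$R_\lambda(x)=\inf_{\ell^2/n\le b\le1}\Big\{\bar\beta(x,b)^2+\frac{\lambda}{nb}\Big\},\qquad\lambda\ge1.\tag{2.1}$$
Thus $R_1$ is an ideal local risk in the sense of Lepski, Mammen and Spokoiny (1997), and $R_\ell$ is what logarithmic oracle inequalities guarantee. At interior points satisfying the assumptions of Müller and Wang (1990), $R_1(x)$ has the order $n^{-2k/(2k+1)}$ of their optimal mean squared error.

Put $p=g_0e^{-h_{\max}}$ and $\Omega=\{Y(1)\ge np/2\}$. Chernoff's bound gives $P(\Omega^c)\le e^{-np/8}$.

**Lemma 1.** *For $h\in\mathcal H$, bounded $f\in L^2$ and $t>0$,*
$$P\Big(\Omega\cap\Big\{\sqrt n\int_0^1f\,d(H_n-H)\ge t\Big\}\Big)\le\exp\Big\{-\frac{ct^2}{\|f\|_2^2+t\|f\|_\infty/\sqrt n}\Big\}.$$

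*Proof.* On $\Omega$ the integral is unchanged if $f$ is multiplied by the predictable indicator $1\{Y\ge np/2\}$. After multiplication by $\sqrt n$, it is then the terminal value of a martingale with jumps at most $a=2\|f\|_\infty/(p\sqrt n)$ and predictable variation at most $v=2h_{\max}\|f\|_2^2/p$. Such a martingale exceeds $t$ with probability at most $\exp\{-t^2/(2v+2at)\}$ (van de Geer, 1995, Lemma 2.1). □

The basic assumption on the kernel is:

**(K1)** $K$ is even, absolutely continuous and of even order $k\ge2$. That is, $\int K=1$, the moments of orders $1,\dots,k-1$ vanish, and the $k$-th does not. For every $q$, $(1+|u|)^q(|K(u)|+|K'(u)|)$ is essentially bounded.

Denote the Mellin transform of $K$ by
$$\kappa(z)=\int_0^\infty K(u)u^{z-1}du,\qquad z=\xi+\mathrm i\omega,\quad\xi>0 .$$
The centered limit $\eta(s)$ of the bandwidth process in Lemma 2 of Müller and Wang (1990) has covariance proportional to $\int K_{s_1}K_{s_2}$. Substituting $u=e^v$ shows that $e^{t/2}\eta(e^t)$ is stationary, with spectral density proportional to $|\kappa(\frac12+\mathrm i\omega)|^2$. For $0<\alpha\le1$, we consider two conditions on the decay of $\kappa$.

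**(K2)** For some $\theta>0$, with $\theta<\pi/2$ if $\alpha=1$, and for all $\xi\ge\frac12$,
$$|\kappa(z)|\ge e^{-C\xi-\theta|\omega|^\alpha}\prod_{1\le m<k/2}\min(1,|z-2m-1|).$$

**(K3)** $|\kappa(z)|\le Ce^{-c|\omega|^\alpha}$ for $\frac12\le\xi\le1$.

The product in (K2) allows for the zeros at $3,5,\dots,k-1$ that the moment conditions force. In examples a) and c), $P$ is the polynomial of degree $k/2-1$ which makes $K$ a kernel of order $k$.

a) For $K(u)=P(u^2)e^{-u^2/2}$, $\kappa(z)$ is a constant multiple of $2^{z/2}\Gamma(z/2)\prod_{1\le m<k/2}(z-2m-1)$. Stirling's formula gives (K3) with $\alpha=1$. The inequality $|\Gamma(x+\mathrm iy)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$, $x\ge\frac12$, applied to $\Gamma(z/2+1)$, gives (K2) with $\alpha=1$ and $\theta=1$.

b) For $0<\alpha<1$, let $p_\alpha$ be the positive stable density with Laplace transform $e^{-z^\alpha}$. Let $K(u)$ be proportional to $\int_{|u|}^1p_\alpha(\log(1/v))\,dv$ on $[-1,1]$ and zero elsewhere. This is a nonnegative Lipschitz kernel, and $\kappa(z)$ is proportional to $z^{-1}e^{-(z+1)^\alpha}$. It satisfies (K1)–(K3) with this $\alpha$.

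c) For $K(u)=P(u^2)(1-u^2)_+^\mu$, $\mu=1,2,\dots$, the function $\kappa$ is rational with numerator of degree $k/2-1$, so it has only the forced zeros. Hence (K2) holds for every $\alpha$. The Epanechnikov kernel is the case $k=2$, $\mu=1$.

Assume (K1) and (K2) for the rest of this section. Let $\phi=K-K_2$, so that $\phi_b=K_b-K_{2b}$ compares two adjacent dyadic bandwidths. We split $\phi$ into pieces whose symmetrized translates are scale mixtures of $K$. Put
$$\lambda_0=\ell^{\alpha/(1+\alpha)},\qquad\lambda_r=4^r\lambda_0,\qquad M_r=\lambda_r^{1/\alpha},\qquad0\le r\le r_n,$$
where $r_n$ is the largest $r$ with $\lambda_r\le\ell$. Since $4^r\le\ell/\lambda_0=\lambda_0^{1/\alpha}$,
$$16^r\le M_r,\qquad\lambda_rM_r\ge\ell.\tag{2.2}$$

Fix $\theta_1\in(0,\pi/2)$, with $\theta_1>\theta$ if $\alpha=1$, and let $a=1+\tan\theta_1$. Fix an even Schwartz function $\rho$ with integral one and Fourier transform supported in $[-1,1]$. By the moment conditions, $\phi=\Theta^{(k-1)}$ for an odd, rapidly decreasing function $\Theta$. For $0\le s\le r$, define
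$$W^r(u)=\exp\big\{-a\big(\sqrt{u^2+4a^2M_r^2}-2aM_r\big)\big\},$$
$$\phi^{r,s}(u)=\frac{d^{k-1}}{du^{k-1}}\big\{(\Theta*\rho_{2^{-s}})(u)\,W^r(2^su)\big\}.$$
With $\phi^{r,-1}=0$, let $\psi^{r,s}=2^{3s/4}(\phi^{r,s}-\phi^{r,s-1})$ and $\chi^r=2^r(\phi-\phi^{r,r})$. Then
$$\phi=\sum_{s=0}^r2^{-3s/4}\psi^{r,s}+2^{-r}\chi^r.\tag{2.3}$$

**Lemma 2.** *The functions $\phi^{r,s}$, $\psi^{r,s}$ and $\chi^r$ are even, have integral zero, and are bounded in modulus by $C(1+|u|)^{-2}$. Moreover, $|\psi^{r,s}(u)-\psi^{r,s}(v)|\le C|u-v|^{1/4}$.*

**Lemma 3 (scale mixture representation).** *There is $C_1\ge1$ such that the following holds for large $n$. If $0\le s\le r\le r_n$ and $|d|\le2^{-s}M_r$, then for almost all $u$,*
$$\tfrac12\{\phi^{r,s}(u+d)+\phi^{r,s}(u-d)\}=\int_0^\infty K_b(u)\,m(b)\,db,$$
*where the function $m$ satisfies*
$$\int_0^\infty m=0,\qquad\int_0^\infty|m|\le e^{C_1\lambda_r},\qquad\int_{\exp(\lambda_r)}^\infty|m|\le\frac1n.$$

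Both lemmas are proved in Sect. 5. Mellin inversion is a standard tool for scale mixtures; compare Belomestny and Goldenshluger (2020).

## 3. Main results

Let $j_n$ be the smallest integer with $2^{-j_n}\le\ell^2/n$, and let $\sigma_j=(2^j/n)^{1/2}$. For a function $\psi$, put
$$\hat Z_j(\psi;x,d)=\frac1{2\sigma_j}\sum_\pm\int_0^1\psi_{2^{-j}}(x\pm2^{-j}d-u)\,dH_n(u).$$
Define $Z_j(\psi;x,d)$ in the same way with $H$ in place of $H_n$. We omit $d$ when it is zero. In particular,
$$\sigma_jZ_j(\phi;x)=\beta(x,2^{-j})-\beta(x,2^{1-j}).\tag{3.1}$$
Lemma 3 gives $\sigma_jZ_j(\phi^{r,s};x,d)=\int m(b)\beta(x,2^{-j}b)\,db$. Since $\beta$ is bounded, it follows for large $n$ that
$$|Z_j(\phi^{r,s};x,d)|\le e^{C_1\lambda_r}\sigma_j^{-1}\{\bar\beta(x,2^{-j}e^{\lambda_r})+n^{-1}\},\qquad|d|\le2^{-s}M_r.\tag{3.2}$$
The same lemma shows that all the $\hat Z_j$ in the rule below are linear functionals of the bandwidth process $b\mapsto\hat h(x,b)$.

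For $U=\hat Z$, $Z$ or $\hat Z-Z$, we measure the exceedances of a threshold $\tau$ by
$$N_j^{r,s}(U,\tau)=\sum_{\substack{1\le i\le j_n\\|i-j|<\lambda_r}}\big|\{d:\ |d|\le2^{-s}M_r,\ |U_i(\psi^{r,s};x,d)|\ge\tau\}\big|.$$
Let $\mathcal T$ be the set of powers of two in $[\sqrt{\lambda_0},\ell]$, and let $B\ge4$ be a constant. We say that *test $(j,r)$ rejects* at $x$ if
$$\max\{|\hat Z_j(\phi;x)|,|\hat Z_j(\chi^r;x)|\}\ge B\sqrt{\lambda_r}\qquad\text{or}\qquad\max_{s\le r,\ \tau\in\mathcal T}\tau^2N_j^{r,s}(\hat Z,2\tau)\ge B^2\lambda_r.$$
A level $j\in\{1,\dots,j_n\}$ is *active* at $x$ if $|\hat Z_j(\phi;x)|\ge B\sqrt{\lambda_0}$ and test $(j,r)$ rejects for every $r\le r_n$ with $\lambda_r\le j$. The proposed local bandwidth is
$$\hat b(x)=2^{-\hat\jmath},\tag{3.3}$$
where $\hat\jmath$ is the largest active level, and $\hat\jmath=0$ if there is none.

For any estimator $\tilde h$, jointly measurable in $x$ and the data, write $\operatorname{MSE}(\tilde h,x)=E(\tilde h(x)-h(x))^2$. Let $\hat h(x)=\hat h(x,\hat b(x))$.

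**Theorem 1.** *Assume (K1) and (K2), and let $B$ be a sufficiently large constant. There is $C$ such that for large $n$ and all $h\in\mathcal H$,*
$$\operatorname{MSE}(\hat h,x)\le CR_{\log n}(x)\quad\text{for every }x\in[0,1],\tag{3.4}$$
*and, for all $\lambda\ge1$,*
$$\big|\{x\in[0,1]:\operatorname{MSE}(\hat h,x)>CR_\lambda(x)\}\big|\le\frac{C\log n}{\lambda^{1+1/\alpha}}.\tag{3.5}$$

The rule does not depend on $\lambda$. The next result shows that (3.5) cannot be improved under (K3), even by estimators which are not of kernel type and are tuned to a given $\lambda$.

**Theorem 2.** *Assume (K1) and (K3), and let $0<\varepsilon\le1$. There is $c>0$ such that the following holds for large $n$. Let $D,\lambda\ge1$ satisfy $\lambda D^{1+\varepsilon}\le c\log n$. For every estimator $\tilde h$ there is an infinitely differentiable $h\in\mathcal H$, with $h\ge h_{\max}/4$, such that*
$$\big|\{x\in[0,1]:\operatorname{MSE}(\tilde h,x)>DR_\lambda(x)\}\big|\ge c\min\Big\{1,\frac{\log n}{(\lambda D^{1+\varepsilon})^{1+1/\alpha}}\Big\}.$$
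*If $K$ is supported in $[-1,1]$, one may take $\varepsilon=0$.*

The proofs are in Sect. 5. With $D$ a sufficiently large constant, the two bounds have the same order for $1\le\lambda\le c\log n$.

**Corollary.** *Assume (K1)–(K3) with the same $\alpha$.*

(i) *Let $\lambda(n)\ge1$. There exist estimators $\tilde h$ and a constant $C$ with*
$$\sup_{h\in\mathcal H}\big|\{x\in[0,1]:\operatorname{MSE}(\tilde h,x)>CR_{\lambda(n)}(x)\}\big|\to0$$
*if and only if $\lambda(n)/(\log n)^{\alpha/(1+\alpha)}\to\infty$.*

(ii) *The average loss of efficiency relative to the ideal local bandwidth satisfies*
$$\inf_{\tilde h}\sup_{h\in\mathcal H}\int_0^1\frac{\operatorname{MSE}(\tilde h,x)}{R_1(x)}\,dx=(\log n)^{\alpha/(1+\alpha)+o(1)}.$$
*For rule (3.3), the integral is at most $C(\log n)^{\alpha/(1+\alpha)}$. This is the exact minimax order if $K$ is supported in $[-1,1]$.*

*Proof.* Sufficiency in (i) follows from (3.5). If $\lambda(n)=O(\lambda_0)$ along a subsequence, Theorem 2 with constant $D$ keeps the measure away from zero.

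For (ii), note that $R_\lambda\le\lambda R_1$. By (3.5), the ratio exceeds $C\lambda$ on a set of measure at most $\min\{1,C(\lambda_0/\lambda)^{1+1/\alpha}\}$. Integration over $\lambda$ gives the upper bound. The lower bounds follow from Theorem 2 with $\lambda=1$ and $D=\lambda_0^{1/(1+\varepsilon)}$. □

## 4. Discussion

1. The proofs suggest the following interpretation of the exponent. A disturbance of width $w$ can be made invisible to the bandwidth process, up to relative precision $e^{-\lambda}$, at distances of order $w\lambda^{1/\alpha}$. Disturbances which force a loss $\lambda$ can therefore occupy a fraction $\lambda^{-1/\alpha}$ of the interval at one scale. About $(\log n)/\lambda$ scales can be used without interference. Together they fill a fixed fraction of the interval when $\lambda^{1+1/\alpha}\approx\log n$.

2. For the Gaussian kernel, the critical factor is $\sqrt{\log n}$. For the polynomial kernels of example c), Theorem 1 applies with every $\alpha$, so that for each $\varepsilon>0$ some rule has average loss $O((\log n)^\varepsilon)$. This does not mean that the Gaussian kernel gives worse estimates. Each kernel is compared with its own benchmark, and the Gaussian benchmark is harder to imitate because its bias can be very small close to irregular parts of $h$.

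3. The running maximum in (2.1) prevents the benchmark from exploiting accidental zeros of the bias. On such zeros see Sain and Scott (2002). On the impossibility of competing with unrestricted bandwidth functions in $L^1$, see Devroye and Lugosi (2000).

4. The exceptional set in (3.5) depends on $h$ and $n$, and the hazard function in Theorem 2 depends on $n$. There is thus no conflict with the efficiency results of Müller and Wang (1990) for a fixed smooth $h$. Nor do we claim that (3.5) gives a bound at almost every fixed point for all large $n$.

5. The constant $B$ depends on $h_{\max}$ and $g_0$, and we have not optimized it for practical use. Derivatives of $h$ are not treated. The restriction $\theta<\pi/2$ in (K2) just excludes the kernel $\frac12e^{-|u|}$, for which we obtain only the lower bound.

## 5. Auxiliary results and proofs

*Proof of Lemma 2.* Write $M=M_r$ and $W^r=e^{-v}$. On the real line, $v\ge0$, $v(0)=0$, $(v')^2\le v/M$, and $|v^{(m)}|\le CM^{1-m}\le CM^{-m/2}$ for $2\le m\le k$. Hence $|(W^r)^{(m)}|\le CM^{-m/2}$ for $m\le k$. By (2.2), the derivatives of $u\mapsto W^r(2^su)$ of orders $1,\dots,k$ are bounded by $C2^{-s}$, and $|W^r(2^su)-1|\le C2^{-s}|u|$.

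For $V=\Theta*\rho_{2^{-s}}$, (K1) gives
$$|V^{(m)}(u)|\le C(1+|u|)^{-3}\quad(0\le m\le k),\qquad|V^{(k-1)}(u)-\phi(u)|\le C2^{-s}(1+|u|)^{-3}.$$
By Leibniz' rule,
$$|\phi^{r,s}(u)-\phi(u)|\le C2^{-s}(1+|u|)^{-2},\qquad|(\phi^{r,s})'|\le C.$$
The size bounds follow. The Hölder bound follows from $\min(2^{-s},t)\le2^{-3s/4}t^{1/4}$. Finally, $\phi^{r,s}$ is a derivative of odd order of an odd, rapidly decreasing function, so it is even and has integral zero. □

*Proof of Lemma 3.* Let $g$ be the function to be represented and $g^*$ its Mellin transform. Keep the notation $M,V$, and put $t=\tan\theta_1=a-1$.

We first continue $g$ to a sector. The function $V$ is bounded on the real line and has spectrum in $[-2^s,2^s]$. It is therefore entire, with $|V(2^{-s}w)|\le Ce^{|\operatorname{Im}w|}$. The function $W^r$ is analytic off the rays $\{\mathrm iy:|y|\ge2aM\}$, and there $\operatorname{Re}\sqrt{w^2+4a^2M^2}\ge|\operatorname{Re}w|$. Thus $U(w)=V(2^{-s}w)W^r(w)$ is analytic on
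$$\mathcal D=\{w:|\operatorname{Im}w|<t|\operatorname{Re}w|+2aM\}$$
and satisfies $|U(w)|\le e^{CM-|\operatorname{Re}w|}$ on $\mathcal D$.

If $|\arg u|\le\theta_1$, the unit discs centered at $2^s(u\pm d)$ lie in $\mathcal D$, because $2^s|d|\le M$. Since $\phi^{r,s}(u)=2^{s(k-1)}U^{(k-1)}(2^su)$, Cauchy's inequality yields $|g(u)|\le e^{CM-\operatorname{Re}u}$ in this sector. Rotating the path of integration to $\arg u=\theta_1\operatorname{sign}\omega$, we obtain
$$|g^*(\xi+\mathrm i\omega)|\le\Gamma(\xi)(\cos\theta_1)^{-\xi}e^{CM-\theta_1|\omega|},\qquad\xi>0.\tag{5.1}$$
In addition, $|g^*(\frac12+\mathrm i\omega)|\le2\|g\|_\infty+\|g\|_1\le C$ by Lemma 2.

The moments of $g$ of orders $0,\dots,k-2$ vanish, so $g^*$ vanishes at $1,3,\dots,k-1$. By (K2) and (5.1), $g^*/\kappa$ is analytic for $\xi\ge\frac12$ and decays exponentially in vertical strips. Hence
$$m(b)=\frac1{2\pi}\int\frac{g^*(\xi+\mathrm i\omega)}{\kappa(\xi+\mathrm i\omega)}\,b^{-\xi-\mathrm i\omega}\,d\omega$$
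does not depend on $\xi\ge\frac12$.

For a large constant $C'$ and $|\omega|\ge C'M$, we have $CM-\theta_1|\omega|+\theta|\omega|^\alpha\le-c|\omega|$. Split the integral at $|\omega|=C'M$. For $\xi=\frac12$, use $|g^*|\le C$ on the inner part and (5.1) on the outer part. For $\xi=4M$, use (5.1) throughout. As $M^\alpha=\lambda_r$, this gives the two bounds
$$|m(b)|\le e^{C\lambda_r}b^{-1/2},\qquad|m(b)|\le e^{CM\log M}b^{-4M}.$$
Since $\log M=o(\lambda_r)$, the second bound and (2.2) imply $\int_{\exp(\lambda_r)}^\infty|m|\le e^{-\lambda_rM}\le1/n$. The first bound then gives $\int|m|\le e^{C_1\lambda_r}$.

By Fourier inversion, $m$ has Mellin transform $g^*/\kappa$ on the line $\xi=1$. In particular, $\int m=g^*(1)/\kappa(1)=0$. The even integrable function $\int K_b(\cdot)m(b)\,db$ has Mellin transform $g^*$ on this line, and therefore equals $g$ almost everywhere. □

Two further lemmas are needed for Theorem 1. The first controls the noise in the tests. For fixed $x$, let $\mathcal N_{j,r}$ be the event that
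$$\max_{\psi\in\{\phi,\chi^r\}}|(\hat Z_j-Z_j)(\psi;x)|\ge\tfrac12B\sqrt{\lambda_r}\qquad\text{or}\qquad\max_{s\le r,\ \tau\in\mathcal T}\tau^2N_j^{r,s}(\hat Z-Z,\tau)\ge B^2\lambda_r.$$

**Lemma 4.** *There is $c_1>0$, not depending on $B$, such that $P(\Omega\cap\mathcal N_{j,r})\le e^{-c_1B^2\lambda_r}$ for large $n$ and all $h,x,j,r$.*

*Proof.* The constants in this proof do not depend on $B$. Since $2^{j/2}\le\sqrt{2n}/\ell$, Lemmas 1 and 2 give
$$P(\Omega\cap\{|(\hat Z_j-Z_j)(\psi;x)|\ge t\})\le2e^{-ct^2/(1+t/\ell)},\qquad\psi\in\{K,\phi,\chi^r\}.\tag{5.2}$$
This handles the first part of $\mathcal N_{j,r}$.

For the second part, fix $s$ and $\tau$. For the pairs $(i,d)$ occurring in $N_j^{r,s}$, put
$$e_i(d)=(\hat Z_i-Z_i)(\psi^{r,s};x+2^{-i}d).$$
For $y\in[0,1)$, let $S_y$ count those pairs with $d\in y+\mathbb Z$ and $|e_i(d)|\ge\tau$. Since $(\hat Z_i-Z_i)(\psi^{r,s};x,d)$ is the average of $e_i(d)$ and $e_i(-d)$,
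$$N_j^{r,s}(\hat Z-Z,\tau)\le2\int_0^1S_y\,dy.$$

We use the following almost orthogonality theorem (Meyer and Coifman, 1997, Chap. 8, Sect. 5). Suppose that the functions $f_{i,m}$, $i,m\in\mathbb Z$, have integral zero and satisfy
$$|f_{i,m}(u)|\le C2^{i/2}(1+|2^iu-m|)^{-2},\qquad|f_{i,m}(u)-f_{i,m}(v)|\le C2^{3i/4}|u-v|^{1/4}.$$
Then $\|\sum c_{i,m}f_{i,m}\|_2^2\le C'\sum c_{i,m}^2$, where $C'$ depends only on $C$. By Lemma 2, this applies to $f_{i,m}(u)=2^{i/2}\psi^{r,s}(y+m-2^iu)$.

A signed sum $f$ of $q$ distinct such functions with $1\le i\le j_n$ therefore has $\|f\|_2^2\le Cq$. It also has $\|f\|_\infty\le C\sum_{i\le j_n}2^{i/2}\le C\sqrt n/\ell$. Apply Lemma 1 to $f(\cdot-x)$ with $t=q\tau$, and sum over the choices of pairs and signs. There are at most $C\ell^{1+1/\alpha}$ pairs, and $\sqrt{\lambda_0}\le\tau\le\ell$. Hence, for large $n$,
$$P(\Omega\cap\{S_y\ge q\})\le(C\ell^{1+1/\alpha})^qe^{-cq\tau^2}\le e^{-cq\tau^2/2}.$$
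It follows that $E1_\Omega\exp(c\tau^2S_y/4)\le2$. By Jensen's inequality in $y$ and Markov's inequality,
$$P(\Omega\cap\{\tau^2N_j^{r,s}(\hat Z-Z,\tau)\ge B^2\lambda_r\})\le2e^{-cB^2\lambda_r/8}.$$
There are at most $\ell$ choices of $(s,\tau)$, and $\log\ell=o(\lambda_0)$, which completes the proof. □

The tests at $x$ see only the part of the signal that is even about $x$. The next lemma shows that at most points where the signal is large, this even part is large for many offsets. It uses a closed chain of reflections, a device familiar from the theory of symmetric derivatives (see Thomson, 1994).

**Lemma 5.** *Let $R\ge4$ and $\tau,v>0$. Let $\mathcal J$ be a finite set of integers $i$ with $2^i\ge R$. For continuous functions $f_i$, $i\in\mathcal J$, put*
$$\nu_i(x)=\big|\{d:|d|\le R,\ |f_i(x+2^{-i}d)+f_i(x-2^{-i}d)|\ge2\tau\}\big|.$$
*Then the set*
$$F=\Big\{x\in[0,1]:\max_{i\in\mathcal J}|f_i(x)|\ge5\tau,\ \sum_{i\in\mathcal J}\nu_i(x)\le v\Big\}$$
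*has measure at most $80v/R$.*

*Proof.* Let $F_i=\{x\in F:|f_i(x)|\ge5\tau\}$, and let $R'$ be the power of two in $(R/4,R/2]$. Consider a dyadic interval $Q\subset[0,1]$ of length $R'2^{-i}$, and points $x\in F_i\cap Q$ and $x',x''\in F\cap Q$. Reflecting $y_0=x$ successively about $x',x'',x,x',x''$ produces
$$y_1=2x'-x,\quad y_2=x+2x''-2x',\quad y_3=x+2x'-2x'',\quad y_4=2x''-x,\quad y_5=x.$$
Therefore
$$2f_i(x)=\sum_{m=0}^4(-1)^m\{f_i(y_m)+f_i(y_{m+1})\},$$
and at least one of the five terms has modulus at least $2\tau$.

The offsets of $y_0,\dots,y_4$ from the respective centers of reflection are
$$x-x',\qquad2x'-x-x'',\qquad2(x''-x'),\qquad x+x'-2x'',\qquad x''-x.$$
Each has modulus at most $2|Q|\le R2^{-i}$. Each also contains a variable other than its center with a coefficient of modulus at least one. Integrate over that variable first. The triples for which a given term has modulus at least $2\tau$ are then seen to have measure at most $2^{-i}|F\cap Q|\int_{F\cap Q}\nu_i$. The set of all triples has measure $|F_i\cap Q||F\cap Q|^2$. Hence
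$$2^i|F_i\cap Q|\,|F\cap Q|\le5\int_{F\cap Q}\nu_i.$$
Let $\pi_i(x)=|F\cap Q|/|Q|$, where $Q$ is the dyadic interval of length $R'2^{-i}$ containing $x$. Summing over $Q$ and $i$ gives
$$R'\sum_i\int_{F_i}\pi_i\le5v|F|.$$

Up to end points, the set $\{\min_i\pi_i<|F|/2\}$ is a disjoint union of dyadic intervals in which $F$ has relative measure below $|F|/2$. It therefore contains at most half of $F$. Since the $F_i$ cover $F$, we get $\sum_i\int_{F_i}\pi_i\ge|F|^2/4$. Thus $|F|\le20v/R'\le80v/R$. □

*Proof of Theorem 1.* Put $C_2=3C_1+7$, and let $B\ge4$ satisfy $c_1B^2\ge12C_2$. It suffices to consider $\lambda_0\le\lambda\le\ell$, since (3.5) is trivial for smaller $\lambda$ and follows from (3.4) for larger $\lambda$.

For given $x$, choose $b\in[\ell^2/n,1]$ with $\bar\beta(x,b)^2+\lambda/(nb)\le2R_\lambda(x)$. Let $J_0\le j_n$ be the smallest integer with $2^{-J_0}\le b$. Let $J$ be the smallest integer with $\lambda_0\sigma_J^2\ge2R_\lambda(x)$; it may exceed $j_n$. Then $J\ge J_0\ge0$, and
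$$\bar\beta(x,2^{-J_0})^2\le2R_\lambda(x)\le\lambda_0\sigma_J^2\le4R_\lambda(x),\qquad\lambda\sigma_{J_0}^2\le4R_\lambda(x).\tag{5.3}$$

*Step 1: undersmoothing is unlikely at every point.* We show that
$$P(\Omega\cap\{J+m\text{ is active}\})\le16^{-m},\qquad m\ge1.\tag{5.4}$$
Let $j=J+m\le j_n$. By (3.1) and (5.3), $|Z_j(\phi;x)|\le2\sqrt{\lambda_0}\,2^{-m/2}$. So $j$ can be active only on $\mathcal N_{j,0}$, and Lemma 4 gives (5.4) for $m\le C_2\lambda_0$.

For larger $m$, let $r\le r_n$ be maximal with $C_2\lambda_r\le m$. Then $m\le4C_2\lambda_r$; for $r=r_n$ this holds because $m\le2\ell\le8\lambda_r$. Also $\lambda_r\le j$, so test $(j,r)$ must reject if $j$ is active.

All levels $i$ entering this test satisfy $i-J\ge(C_2-1)\lambda_r$, and hence $2^{-i}e^{\lambda_r}\le2^{-J}$. By (3.2) and (5.3),
$$|Z_i(\phi^{r,s};x,d)|\le e^{C_1\lambda_r}(\sqrt{\lambda_0}+1)2^{-(i-J)/2}\le e^{-\lambda_r},\qquad|d|\le2^{-s}M_r.$$
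Likewise $|Z_j(\phi;x)|\le e^{-\lambda_r}$. Thus the deterministic counterpart of every $\hat Z$ in the test has modulus at most $2^{r+1}e^{-\lambda_r}\le1$. The test can therefore reject only on $\mathcal N_{j,r}$. By Lemma 4, $P(\Omega\cap\mathcal N_{j,r})\le e^{-12C_2\lambda_r}\le16^{-m}$.

*Step 2: the exceptional set.* For $s\le r_n$, let $\tau_s$ be the power of two with
$$2^{5s/8}\sqrt\lambda\le\tau_s<2\cdot2^{5s/8}\sqrt\lambda.$$
Since $4^s\le\ell$, we have $\tau_s\in\mathcal T$ for large $n$.

For each $r$ with $\lambda_r>\lambda$, divide the integers in $[\lambda_r,j_n]$ into at most $3\ell/\lambda_r$ blocks of diameter less than $\lambda_r$. To each block and each $s\le r$, apply Lemma 5 with
$$f_i=Z_i(\psi^{r,s};\cdot),\qquad R=2^{-s}M_r,\qquad\tau=3\tau_s,\qquad v=2B^2\lambda_r/\tau_s^2.$$
This is allowed for large $n$, because $R\ge M_r^{3/4}$ and $2^i\ge2^{\lambda_r}\ge M_r$. Let $F(\lambda)$ be the union of the resulting sets. Then
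$$|F(\lambda)|\le\sum_{r:\lambda_r>\lambda}\ \sum_{s\ge0}\frac{C\ell\,2^{-s/4}}{\lambda M_r}\le\frac{C\ell}{\lambda^{1+1/\alpha}},\qquad F(\ell)=\emptyset.\tag{5.5}$$

*Step 3: large changes of the bias are detected.* Let $x\notin F(\lambda)$, and write $z_j=|Z_j(\phi;x)|$. We claim that
$$z_j^2\,P(\Omega\cap\{j\text{ is not active}\})\le C\lambda,\qquad1\le j\le j_n.\tag{5.6}$$
This is clear if $z_j<(2B+400)\sqrt\lambda$. If $z_j>2B\sqrt\ell$, level $j$ is active unless $|(\hat Z_j-Z_j)(\phi;x)|\ge z_j/2$, and (5.2) gives the claim.

In the remaining case, we show that $j$ is active outside $\bigcup_r\mathcal N_{j,r}$. This suffices, since $z_j^2\le4B^2\ell$ and $P(\Omega\cap\bigcup_r\mathcal N_{j,r})\le1/\ell$ by Lemma 4.

Outside this union, $|\hat Z_j(\phi;x)|\ge B\sqrt\lambda$. This gives the first requirement for activity, and rejection of all tests with $\lambda_r\le\lambda$. Now let $\lambda<\lambda_r\le j$. We have $\sum_s2^{-3s/4}\,15\tau_s<400\sqrt\lambda$ and $2^{-r}\,2B\sqrt{\lambda_r}\le2B\sqrt\lambda$. By (2.3), therefore,
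$$|Z_j(\chi^r;x)|\ge2B\sqrt{\lambda_r}\qquad\text{or}\qquad|Z_j(\psi^{r,s};x)|\ge15\tau_s\ \text{ for some }s\le r.$$
In the first case, test $(j,r)$ rejects. In the second, $x\notin F(\lambda)$ implies $\tau_s^2N_j^{r,s}(Z,3\tau_s)>2B^2\lambda_r$. Since
$$N_j^{r,s}(\hat Z,2\tau_s)\ge N_j^{r,s}(Z,3\tau_s)-N_j^{r,s}(\hat Z-Z,\tau_s),$$
the test rejects again. This proves (5.6).

*Step 4: the risk.* With $e_j=(\hat Z_j-Z_j)(K;x)$,
$$\hat h(x)-h(x)=\beta(x,2^{-\hat\jmath})+\sigma_{\hat\jmath}e_{\hat\jmath}.$$
By (5.2), $E1_\Omega e_j^4\le C$. The Cauchy–Schwarz inequality, (5.4) and (5.3) give
$$E1_\Omega\sigma_{\hat\jmath}^2e_{\hat\jmath}^2\le C\sum_{0\le j\le J}\sigma_j^2+C\sum_{m\ge1}\sigma_{J+m}^24^{-m}\le CR_\lambda(x).$$
By (3.1),
$$|\beta(x,2^{-\hat\jmath})|\le\bar\beta(x,2^{-J_0})+\sum_{j=1}^{J_0}\sigma_jz_j1\{j\text{ is not active}\}.$$
For $x\notin F(\lambda)$, Minkowski's inequality, (5.6) and (5.3) yield
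$$E1_\Omega\beta(x,2^{-\hat\jmath})^2\le C\{R_\lambda(x)+\lambda\sigma_{J_0}^2\}\le CR_\lambda(x).$$
Finally, $H_n(1)\le1+\ell$ implies $|\hat h(x)|\le Cn$. The contribution of $\Omega^c$ is thus at most $Cn^2e^{-np/8}\le C/n\le CR_\lambda(x)$. Both assertions now follow from (5.5). □

For the lower bound, we need a perturbation with a flat top and bounded norm which causes almost no bias at a distance, whatever the bandwidth.

**Lemma 6.** *Assume (K1) and (K3). For every integer $q\ge1$, there are a number $M$ with $12\le M\le Cq^{1/\alpha}$ and an infinitely differentiable function $\zeta$, supported in $[-M/4,M/4]$, such that*
$$\zeta=1\text{ on }[-\tfrac34,\tfrac34],\qquad\|\zeta\|_2\le2,\qquad\|\zeta\|_\infty\le2\sqrt q,$$
*and, for all $t\ge\frac12$, $y\in\mathbb R$ and $b>0$,*
$$\sum_{d\in y+M\mathbb Z,\ |d|\ge tM}|K_b*\zeta(d)|\le(6t)^{-q}.\tag{5.7}$$

*Proof.* Let $I=[-Aq,Aq]$ with $A\ge2$, and let $I'=I\setminus[-1,1]$. The orthonormal Legendre polynomials on $I$ of degree below $q$ are bounded by $1$ on $I$. On the middle half of $I$, they are bounded by an absolute constant times $(Aq)^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). For a suitable absolute constant $A$, every polynomial $P$ of degree below $q$ thus satisfies
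$$\int_{-1}^1P^2\le\int_{I'}P^2,\qquad\sup_IP^2\le2q\int_{I'}P^2.$$
Hence there is such a polynomial $P_0$, with $\int_{I'}P_0^2\le2$, for which $\int_{-1}^1P=\int_{I'}PP_0$ for all these $P$.

Let $\zeta$ be the convolution of $1_{[-1,1]}-P_01_{I'}$ with a smooth probability density supported in $[-\frac14,\frac14]$. It has the stated flat top and norms, is supported in $[-2Aq,2Aq]$, and has vanishing moments of all orders below $q$.

Differentiating the Mellin inversion formula for $K$ on the line $\xi=1$ and using (K3), we find for all $b>0$ and $u\ne0$ that
$$|(K_b)^{(q)}(u)|\le C|u|^{-q-1}\int(q+|\omega|)^qe^{-c|\omega|^\alpha}d\omega\le(Cq^{1/\alpha})^q|u|^{-q-1}.$$
For $|d|\ge4Aq$, Taylor's formula now gives
$$|K_b*\zeta(d)|\le\|\zeta\|_1\frac{(2Aq)^q}{q!}(Cq^{1/\alpha})^q(|d|/2)^{-q-1}\le\Big(\frac{C_3q^{1/\alpha}}{|d|}\Big)^{q+1}.$$
Take $M=\max(6C_3,8A)q^{1/\alpha}$. The sum in (5.7) is then at most $2\sum_{m\ge0}(6(t+m))^{-q-1}\le(6t)^{-q}$. □

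*Proof of Theorem 2.* Let $q=\lceil C_4\lambda D^{1+\varepsilon}\rceil$, where the large constant $C_4$ is chosen below. Take $M$ and $\zeta$ from Lemma 6. For large $C_4$ we have $M\le e^q$, and for small $c$ in the theorem we have $q\le\ell/16$. Put $m_0=\lfloor\min\{\ell/(16q),M/12\}\rfloor\ge1$, and
$$w_m=n^{-1/2}e^{-4qm},\qquad a_m^2=\frac{h_{\max}\,q}{16nw_m},\qquad1\le m\le m_0.$$
Then $w_m\ge n^{-3/4}$ and $a_{m+1}=e^{2q}a_m$.

*Step 1: a family of hazard functions.* Let $\mathcal Y_m$ consist of the points of $Mw_m\mathbb Z\cap[\frac14,\frac34]$ whose distance from $Mw_{m'}\mathbb Z$ is at least $w_{m'}$ for every $m'<m$.

For large $n$, a given $m'$ excludes at most $1/(Mw_{m'})$ intervals, each containing at most $3w_{m'}/(Mw_m)$ lattice points. In total, at most $3m_0/(M^2w_m)\le1/(4Mw_m)$ points are excluded. Hence $\#\mathcal Y_m\ge1/(5Mw_m)$. The intervals
$$I_{m,y}=[y-w_m/2,\ y+w_m/2],\qquad y\in\mathcal Y_m,\quad m\le m_0,$$
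are disjoint, and their total length is at least $m_0/(5M)$.

For $\vartheta_{m,y}\in\{0,1\}$, define on $[0,\infty)$
$$h_\vartheta(u)=\frac{h_{\max}}2+\sum_{m\le m_0}\ \sum_{y\in\mathcal Y_m}\vartheta_{m,y}\,a_m\,\zeta\Big(\frac{u-y}{w_m}\Big).\tag{5.8}$$
Terms with the same $m$ have disjoint supports. The double sum is therefore $O(\ell n^{-1/8})$, and it is supported in $(0,1)$. Thus $h_{\max}/4\le h_\vartheta\le h_{\max}$ for large $n$.

*Step 2: the benchmarks.* Fix $(m,y)$, a point $x\in I_{m,y}$, and all coordinates of $\vartheta$ except $\vartheta_{m,y}$. Denote the two resulting hazard functions by $h^0$ and $h^1$, and their benchmarks by $R^0_\lambda$ and $R^1_\lambda$. Note that $h^1(x)-h^0(x)=a_m$.

For $0<b\le w_me^{2q}$, the parts of $h^0$ contribute to $|\beta(x,b)|$ as follows.

- The constant contributes only through the truncation to $[0,1]$. By (K1), this contribution is at most $Cb^2\le Ca_me^{-q}$.
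- The terms with $m'<m$ contribute at most $C\sqrt q\sum_{m'<m}a_{m'}\le Ca_me^{-q}$.
- The other terms with index $m$ vanish at $x$. By (5.7) with $t=\frac12$, they contribute at most $a_m3^{-q}$.
- The terms with index $m+i$, $i\ge1$, are centered at distance at least $w_m/2$ from $x$, and vanish at $x$. By (5.7) with $t=e^{4qi}/(2M)$, they contribute at most $a_me^{2qi-3q^2i}$. The sum over $i$ is at most $Ca_me^{-q}$.

Taking $b=w_me^{2q}$ in (2.1) and using $\lambda\le q$, we obtain
$$R^0_\lambda(x)\le Ca_m^2e^{-2q}.\tag{5.9}$$

Let $\gamma=c_2D^{-\varepsilon}$ with $0<c_2\le\frac14$. For $|d|\le\frac12$ and $b\le\gamma$, the flat top of $\zeta$ and (K1) give
$$|K_b*\zeta(d)-1|\le\|K_b1_{\{|u|>1/4\}}\|_1+2\|K_b1_{\{|u|>1/4\}}\|_2\le C\gamma^{1/\varepsilon}.$$
The bandwidth $\gamma w_m$ is admissible in (2.1) for large $n$, so that
$$R^1_\lambda(x)\le Ca_m^2\Big(\gamma^{2/\varepsilon}+e^{-2q}+\frac{\lambda}{q\gamma}\Big).\tag{5.10}$$
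If $K$ is supported in $[-1,1]$, the first term in the parentheses is absent, and $\varepsilon=0$ is allowed.

The constants in (5.9) and (5.10) do not depend on $c_2$ or $C_4$. Choose first $c_2$ small and then $C_4$ large. Since $D\le q$, we can arrange that
$$e^qDR^0_\lambda(x)\le a_m^2/9,\qquad DR^1_\lambda(x)\le a_m^2/9.\tag{5.11}$$

*Step 3: the two benchmarks cannot both be met.* We use the constrained risk argument of Brown and Low (1996). The likelihood ratio of one censored observation is
$$L=\Big(\frac{h^1(X)}{h^0(X)}\Big)^\delta\exp\Big\{-\int_0^X(h^1-h^0)\Big\}.$$
Its square equals $\exp\{\int_0^X(h^1-h^0)^2/h^0\}$ times the likelihood ratio of the hazard $(h^1)^2/h^0$ with respect to $h^0$. The likelihood ratio $L_n$ of the sample therefore satisfies
$$E_0L_n^2\le\exp\Big\{n\int\frac{(h^1-h^0)^2}{h^0}\Big\}\le\exp\Big\{\frac{16na_m^2w_m}{h_{\max}}\Big\}=e^q.$$
By the Cauchy–Schwarz inequality, if both risks are finite,
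$$a_m\le|E_1\tilde h(x)-h^1(x)|+|E_0L_n(\tilde h(x)-h^0(x))|\le\operatorname{MSE}_1(\tilde h,x)^{1/2}+\{e^q\operatorname{MSE}_0(\tilde h,x)\}^{1/2}.$$
In view of (5.11), $\operatorname{MSE}(\tilde h,x)>DR_\lambda(x)$ under at least one of $h^0$ and $h^1$.

Finally, let $\vartheta$ be uniformly distributed. At each point of $\bigcup I_{m,y}$, the last inequality holds under $h_\vartheta$ with probability at least $\frac12$. By Fubini's theorem, there is a $\vartheta$ for which it holds on a set of measure at least
$$\frac{m_0}{10M}\ge c\min\Big\{1,\frac{\ell}{q^{1+1/\alpha}}\Big\}.$$
This proves the theorem. □
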